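# Counting the Changed Data Streams: Sharp Bounds for Adaptive Top-r Monitoring with Known Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the number $m$ of changed streams can be estimated at a fixed monitoring time. There are $K$ independent streams, the pre-change and post-change distributions are known and mutually absolutely continuous, and the change time is unknown. Cao and Zhang (2024) bounded the mean of a count $R_n$ obtained from local CUSUM statistics by the step-down Benjamini–Hochberg procedure at level $\alpha$. We first replace their upper bounds by $(m+1)/\{1-\alpha(K-m)/K\}$, for every $\alpha\in(0,1)$.

We then construct a count whose expected overcount is at most $\alpha$ for every $m$. For $1\le m\le K/2$, its expected undercount is at most $C_\alpha\min\{m,v,\sqrt{v\log(e+v)}\}$, where $v$ is an explicit variance determined by the model. If in addition $\alpha$ is fixed, $v\to\infty$ and $v\log v=o(m^2)$, the expected undercount is $(1+o(1))\sqrt{v\log v}$. No count with the same overcount guarantee improves this constant, even if it knows the change time.

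**Keywords:** CUSUM, false discovery rate, number of signals, adaptive estimation, process control

## 1 Introduction

When many sensors are monitored, it matters how many of them a fault has reached. This number also governs the choice of a detection rule. The maximum of local CUSUM statistics (Tartakovsky et al., 2006), their sum (Mei, 2010), and the top-r and shrinkage rules (Liu et al., 2019) each favor a particular range of it. Cao and Zhang (2024) therefore choose $r$ from the data by the step-down Benjamini–Hochberg (BH) procedure. Their main theorem says that, for small $\alpha$, the selected number $R_n$ has mean near 1 before the change and near $m+1$ long after it.

That theorem has two limitations. Its upper bounds exceed the targets by terms of order $\alpha\log K$ and, for sparse changes, at least $\alpha K^2$. It also does not say how accurate a count can be after a given number of post-change observations.

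The closest work falls into three groups. The first concerns multiple testing. Finner and Roters (2002) derive the law and mean of the number of false rejections of stepwise tests under the global null, for independent p-values. Gandy and Lau (2013) apply BH to CUSUM charts. Dandapanthula and Ramdas (2025, Theorem 4.1) give, for Gaussian streams, a number of observations that suffices for e-BH to declare a given number of changed streams. These procedures count the streams that they can identify individually.

The second group estimates the number of signals in a fixed sample, usually conservatively (Meinshausen and Rice, 2006; Cai et al., 2007; Carpentier and Verzelen, 2019; Brennan et al., 2020). Cai et al. show that the signal fraction of a sparse normal mixture is estimable throughout the detectable region, with risk bounds that match up to logarithms. Carpentier and Verzelen obtain Gaussian separation rates up to constants. These papers allow unknown signal strengths. Here the distributions are known but arbitrary, the change time is unknown, and we obtain the exact constant.

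The third group studies a fixed, unknown number of draws from each of two known distributions. Unbiased linear estimates of that number go back to Hannan and Robbins (1955). Our variance $v$ corresponds to the inverse of the fixed-composition Fisher information, which Shvets (2026) studies for finite-alphabet shuffle experiments. Our lower bound needs moderate deviations, with distributions that may vary arbitrarily with $K$.

We make three contributions. First, we sharpen the theorem of Cao and Zhang for their own statistic. For a change at time one with polynomial sparsity, and under an exponential moment condition, we also find when $R_n$ reaches $m$. Second, we construct a count with expected overcount at most $\alpha$, and bound its undercount in finite samples for $m\le K/2$. Third, we prove lower bounds for all counts. In the regime stated in the abstract, they show that our count has the optimal constant and that an unknown change time costs nothing to first order.

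Section 2 gives the model and the earlier theorem. Section 3 treats $R_n$, and Section 4 presents the new count and its optimality. Section 5 works out the normal mean shift, and Section 6 concludes. The theorems are proved in the Appendix.

## 2 Preliminaries

### 2.1 *The change-point model*

We observe independent variables $X_{k,i}$ in streams $k=1,\dots,K$, where $K\ge2$. The streams in an unknown set of size $m$ have density $f_1$ from an unknown time $\nu$ onward. All other observations have density $f_0$. Throughout, the two distributions are known, distinct and mutually absolutely continuous, and $0<\alpha<1$.

Fix a time $n\ge\nu$ and put $d=n-\nu+1$. The pre-change status is the case $m=0$. We write $\mathbf P_m$ and $\mathbf E_m$ when the affected set is uniform among the sets of size $m$. Both counts studied here are symmetric in the streams, so their guarantees hold for each fixed affected set.

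Expectations for a single stream are written $E_{f_0}$ and $E_{f_1}$. With $Z=\log\{f_1(X)/f_0(X)\}$, let
$$\mu=E_{f_1}Z,\qquad \Lambda(\theta)=\log E_{f_1}e^{\theta Z},\qquad \rho=\int\sqrt{f_0f_1}<1.$$
The likelihood ratio of the last $\ell$ observations of stream $k$ is
$$L_{k,\ell}=\prod_{i=n-\ell+1}^n\frac{f_1(X_{k,i})}{f_0(X_{k,i})}.$$
We write $L_\ell$ for this ratio in a generic stream.

### 2.2 *The step-down count*

The CUSUM statistics are $W_{k,n}=\max\{0,\max_{1\le\ell\le n}\log L_{k,\ell}\}$. In an unaffected stream, $p_{k,n}=e^{-W_{k,n}}$ satisfies $P(p_{k,n}\le x)\le x$. Define
$$N_r=\#\{k:p_{k,n}<\alpha r/K\},\qquad R_n=\min\{1\le r\le K:N_r<r\},$$
with $R_n=K$ if there is no such $r$. The adaptive top-r scheme monitors the sum of the $R_n$ largest CUSUM statistics.

For $\alpha\le1/2$, Theorem 1 of Cao and Zhang (2024) gives
$$\mathbf E_0R_n<1+\frac{\alpha}{(1-\alpha)^2}\{\log(K-1)+1-\alpha\}.\tag{1}$$
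(Their statement prints $(1+\alpha)^2$; we quote the form in their proof.) Let $a=\alpha(K-m)/K$ and $\sigma^2=\mathrm{Var}_{f_1}Z$. For $\nu=1$, $n\mu>\log(K/\alpha)$ and $(m+1)a<1$, it also gives
$$(m+1)\Big(1-\frac{n\sigma^2}{\{n\mu-\log(K/\alpha)\}^2}\Big)\le\mathbf E_mR_n\le m+1+\frac{(m+K)(K-m-1)\,a}{2\{1-(m+1)a\}^2}.\tag{2}$$

## 3 Sharp bounds for the step-down count

Our first result removes the growth in $K$ and the restrictions on $\alpha$, $n$ and $\nu$.

**Theorem 1.** *Let $0\le m<K$ and $q_d=P_{f_1}(L_d\le K/\alpha)$. Then $q_d\le\sqrt{K/\alpha}\,\rho^d$ and*
$$m+1-mq_d\le\mathbf E_mR_n\le\frac{m+1}{1-\alpha(K-m)/K}.\tag{3}$$
*For fixed $m$ and $\alpha$, the supremum of $\mathbf E_mR_n$ over $f_0,f_1,K,\nu,n$ equals $(m+1)/(1-\alpha)$.*

In particular $\mathbf E_0R_n\le1/(1-\alpha)$. This null case is close to the calculations of Finner and Roters (2002), and the proof uses optional stopping in the manner of Storey et al. (2004). The lower bound in (3) implies that in (2), by Chebyshev's inequality.

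For $K=100$, $m=5$ and $\alpha=0.1$, the upper bound in (2) exceeds 2500, while (3) gives 6.63. Cao and Zhang report a simulated mean of 6.3.

The next theorem locates the time at which $R_n$ reaches $m$.

**Theorem 2.** *Fix $f_0,f_1,\alpha$, with $\Lambda(\theta)<\infty$ for some $\theta>0$. Let $K\to\infty$ with $\nu=1$, $m=K^{1-\beta+o(1)}$ and $n=\lceil\tau\log K\rceil$, where $0<\beta<1$ and $\tau>0$. Put*
$$\tau^*=\max\Big\{\frac\beta\mu,\ \sup_{\theta\ge1}\frac{\theta-1+\beta}{\Lambda(\theta)}\Big\}.$$
*If $\tau>\tau^*$, then $R_n\ge(1-o_P(1))m$. If $\tau<\tau^*$, then $R_n=o_P(m)$.*

The first term in $\tau^*$ is the time a typical affected stream needs to cross the BH threshold of rank $m$. The second is the time the strongest affected streams need to cross the thresholds of the first ranks. Until they do, the step-down procedure stops almost at once.

## 4 An optimal count when the change time is unknown

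### 4.1 *The criterion and the procedure*

Call a possibly randomized count $\tilde m$, based on the data up to time $n$, *$\alpha$-honest* if
$$\mathbf E_j(\tilde m-j)^+\le\alpha\qquad\text{for all }0\le j\le K.\tag{4}$$
This is stronger than the upper bound in (3), which permits an excess of order $\alpha m$. Subject to (4), we want a small undercount. The benchmark is
$$U^*=\inf\{\mathbf E_m(m-\tilde m)^+:\ \tilde m\text{ is }\alpha\text{-honest}\}.$$
The infimum is taken separately for each $m$, $\nu$ and $n$. A competitor may therefore know $\nu$ and be tuned to the true $m$. Cai et al. (2007) use a similar criterion, with the probability of overestimation in place of (4).

For real $0<c<K$, define
$$\psi_c(L)=\frac{cL}{K-c+cL},\qquad T_\ell(c)=\sum_{k=1}^K\psi_c(L_{k,\ell}),\qquad h(c)=\frac{c(K-c)}K,$$
$$u_\ell(c)=E_{f_0}\frac{KL_\ell}{K-c+cL_\ell},\qquad v_\ell(c)=h(c)\,\frac{u_\ell(c)}{1-u_\ell(c)}.\tag{5}$$
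By Jensen's inequality, $0<u_\ell(c)<1$.

The comparison $T_\ell(c)\ge c$ is a smooth analogue of the BH comparison $N_r\ge r$. It lets streams that are too weak to be identified contribute to the count. Lemma 1 in the Appendix shows that it resolves $m$ near $c$ to within about $\sqrt{v_\ell(c)}$.

For a scale $w>0$, let $\ell(c,w)=\min\{\ell\ge1:v_\ell(c)\le w^2\}$. The pair $(c,w)$ *passes* at time $n$ if
$$\ell(c,w)\le n\qquad\text{and}\qquad T_{\ell(c,w)}(c)\ge c.$$
We use two families of pairs, each indexed by $i=1,2,\dots$.

* **Fine pairs.** Take $w^2=\alpha2^{-i}/60$ and $c\in\{\frac12,\frac32,\dots,K-\frac12\}$. The pair reports $c+\frac12$.
* **Coarse pairs.** Take $w=w_i=e^{\sqrt i}$, and let $c\in(0,K)$ be a multiple of $w_i$ with $h(c)\ge w_i$. Let $\lambda_i>2$ solve $w_i\lambda_i^2e^{-\lambda_i}=\alpha/(400i^2)$. The pair reports $\lfloor c-\Delta_i(c)\rfloor$, where
$$\Delta_i(c)=w_i\sqrt{2\lambda_i}+2\lambda_i\{1+2w_i^2/h(c)\}.$$

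Our count $\hat m_n$ is the maximum of zero and the reports of all passing pairs. It uses neither $m$ nor $\nu$.

Cai et al. (2007) also maximize over conservative estimates. Here the windows are indexed by their accuracy rather than their length, which makes the search over change times asymptotically free.

### 4.2 *Theoretical properties*

From now on, write $v=v_d(m)$. Our asymptotic statements concern sequences of problems in which $f_0,f_1,K,m,\nu,n$ may all vary, subject to
$$\alpha\text{ fixed},\qquad 1\le m\le K/2,\qquad v\to\infty,\qquad v\log v=o(m^2).\tag{6}$$

**Theorem 3.** *For every change time, the following hold.*

*(a) The count $\hat m_n$ is $\alpha$-honest. In particular, $\mathbf E_0\hat m_n\le\alpha$.*

*(b) There is $C_\alpha$, depending only on $\alpha$, such that for $1\le m\le K/2$,*
$$\mathbf E_m(m-\hat m_n)^+\le C_\alpha\min\big\{m,\ v,\ \sqrt{v\log(e+v)}\big\}.$$

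*(c) Under (6), $\mathbf E_m(m-\hat m_n)^+\le(1+o(1))\sqrt{v\log v}$.*

**Theorem 4.** *Let $1\le m\le K/2$.*

*(a) Under (6), $U^*\ge(1-o(1))\sqrt{v\log v}$. Consequently,*
$$\mathbf E_m|\hat m_n-m|\sim U^*\sim\sqrt{v\log v}.$$

*(b) There are $c_\alpha,M_\alpha>0$, depending only on $\alpha$, such that $U^*\ge c_\alpha\min\{m,\sqrt{v\log v}\}$ whenever $\min\{m,v\}\ge M_\alpha$.*

*(c) Every count $\tilde m$, honest or not, satisfies*
$$\mathbf P_m(\tilde m\ne m)+\mathbf P_{m-1}(\tilde m\ne m-1)\ge\min\{v,1\}/8.$$

Thus, for $1\le m\le K/2$, the single number $v$ describes the difficulty of counting. For fixed $\alpha$ and $m\to\infty$, an honest count with mean absolute error $o(m)$ exists if and only if $v\log(e+v)=o(m^2)$. When $v\to0$, our count equals $m$ with probability at least $1-\alpha-o(1)$. When $v$ stays away from zero, no count is exactly consistent at both $m$ and $m-1$.

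For online use, one may keep only the first fine scale. Since $h(c)u_\ell(c)\le K\rho^\ell/4$, all windows then have length at most $\lceil\log(60K/\alpha)/\log(1/\rho)\rceil$. The proof of Theorem 3 is unchanged, except that for $v<\alpha/240$ the bound in (b) becomes $\alpha/2$.

## 5 Mean shift of the normal distribution

Let $f_0=\mathcal N(0,1)$ and $f_1=\mathcal N(\delta,1)$, with $\delta\ne0$ fixed. Then $\mu=\delta^2/2$ and $\Lambda(\theta)=\mu\theta(1+\theta)$. Take $\nu=1$, $m=K^{1-\beta+o(1)}$ and $n=\lceil\xi\mu^{-1}\log K\rceil$, where $0<\beta<1$ and $\xi>0$.

With $\epsilon=m/K$ and $u=u_d(m)$, we have
$$(1-\epsilon)u=E_{f_1}(1-\psi_m),\qquad (1-\epsilon)(1-u)=E_{f_1}\psi_m-\epsilon.$$
Moreover $\psi_m\asymp\min\{1,\epsilon L_d\}$ and $1-\psi_m\asymp\min\{1,1/(\epsilon L_d)\}$. Under $f_1$, $\log L_d$ is $\mathcal N(d\mu,2d\mu)$. Laplace's method therefore gives $v=K^{\kappa+o(1)}$, where
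$$\kappa=\begin{cases}1-2\xi,&\xi\le\beta/3,\\ 1-\beta+(\beta-\xi)^2/(4\xi),&\beta/3\le\xi\le\beta,\\ 1-\beta-(\xi-\beta)^2/(4\xi),&\xi\ge\beta.\end{cases}$$
Table 1 follows from Theorem 2 and from solving $\kappa<2(1-\beta)$ and $\kappa<0$.

**Table 1.** Critical values of $\xi$ for fixed $\alpha$.

| Property | Holds above, and fails below |
|---|---|
| $R_n\ge(1-o_P(1))m$ | $\max\{\beta,(\sqrt{2-\beta}-\sqrt{1-\beta})^2\}$ |
| $\mathbf E_m(m-\hat m_n)^+=o(m)$ | $(\beta-\frac12)^+$ if $\beta\le\frac34$, and $(1-\sqrt{1-\beta})^2$ otherwise |
| $\mathbf E_m(m-\hat m_n)^+\to0$ | $(1+\sqrt{1-\beta})^2$ |

For comparison, (2) yields $\mathbf E_mR_n\sim m$ only if $\alpha=o(m/K^2)$, which forces $\xi\ge2+\beta$.

The second row is strictly below the first for every $\beta$. It is the detection boundary of Ingster (1997) and Donoho and Jin (2004), in agreement with Cai et al. (2007). The third row is the known boundary for exact support recovery (see Butucea et al., 2018). By Theorem 4(b), no honest count improves either of these two rows. Strictly between them, (6) holds, so $\hat m_n$ attains the optimal constant.

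## 6 Conclusion

We have sharpened the bounds on the step-down count and constructed a count that is optimal, including the constant, under (6). The value $\min\{K,\hat m_n+1\}$ can replace $R_n$ in the adaptive top-r scheme.

Our results concern fixed monitoring times, independent streams and known distributions. We have not analyzed the run length or delay of the resulting alarm. The numerical constants in $\hat m_n$ were chosen for the proof and are conservative for moderate $K$.

## Appendix

### Proof of Theorem 1

Since $N_r\ge N_1$, we have $R_n\ge\min\{K,N_1+1\}$. Every affected stream with $L_{k,d}>K/\alpha$ is counted in $N_1$. As $m<K$, the lower bound follows. Markov's inequality for $L_d^{-1/2}$ gives the bound on $q_d$.

For the upper bound, note that decreasing a p-value cannot decrease $R_n$. We may therefore replace the affected p-values by 0 and the others by independent uniform variables. With $N_0=m$, the sequence $(K-N_r)/(1-\alpha r/K)$, $0\le r\le K$, is then a martingale. Also $R_n$ is a stopping time with $N_{R_n}\ge R_n-1$. Hence
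$$K-m\le\mathbf E\,\phi(R_n),\qquad \phi(r)=\frac{K+1-r}{1-\alpha r/K}=\frac K\alpha-\frac{K/\alpha-K-1}{1-\alpha r/K}.$$
If $\alpha\le K/(K+1)$, then $\phi$ is concave on $[0,K]$. So $K-m\le\phi(\mathbf ER_n)$, which rearranges to (3). For larger $\alpha$, the right side of (3) exceeds $K$.

For sharpness, take $\nu=1$ and exponential densities $f_0,f_1$ with rates $1$ and $\gamma<1$. Under $f_1$, the overshoot of the log-likelihood ratio walk over a positive level is exponential with rate $\gamma/(1-\gamma)$. A change of measure shows that, under $f_0$, the walk ever exceeds $x>0$ with probability $\gamma e^{-x}$. Thus, as $n\to\infty$, an unaffected stream has $P(p_{k,n}<y)\to\gamma y$ for $0<y<1$, while affected p-values tend to 0.

Now let $K\to\infty$. Then $N_r-m$ converges to a Poisson process of rate $\gamma\alpha$ observed at the integers, and $R_n$ converges in law to the first $r$ with $N_r=r-1$. By Wald's identity, this time has mean $(m+1)/(1-\gamma\alpha)$. Apply Fatou's lemma and let $\gamma\uparrow1$. □

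### Proof of Theorem 2

Let $S_i$ be the log-likelihood ratio walk of an affected stream. Its CUSUM statistic is at least $S_n$ and has the law of $\max_{0\le i\le n}S_i$.

Suppose $\tau>\tau^*$. Choose $0<\eta<1-\beta$ with $2\eta\le(\tau-\tau^*)\mu$. Since $\Lambda(\theta)\ge\mu\theta$,
$$\tau\Lambda(\theta)\ge\begin{cases}(\beta+2\eta)\theta,&0\le\theta\le1,\\(1+2\eta)\theta-1+\beta,&\theta\ge1.\end{cases}$$
For $\beta+2\eta\le x\le1+2\eta$, it follows that
$$J(x):=\sup_{\theta\ge0}\{\theta x-\tau\Lambda(\theta)\}\le x-\beta-2\eta.$$
Cramér's theorem for half-lines (Dembo and Zeitouni, 1998, Section 2.2) gives $P_{f_1}(S_n\ge x\log K)\ge K^{-J(x)-o(1)}$.

Fix $y\in[0,1-\beta-\eta]$ and take $x=1-y+\eta$. The number of affected streams with $S_n\ge x\log K$ is binomial with mean at least $K^{y+\eta-o(1)}$. For large $K$, these streams are counted in $N_r$ for all $r\ge K^y$. So, with probability tending to one, $N_r\ge r$ throughout $K^y\le r\le K^{y+\eta/2}$. Finitely many values of $y$ cover $1\le r\le K^{1-\beta-\eta}$.

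For larger $r$, the threshold $\log\{K/(\alpha r)\}$ is at most $(\beta+\eta)\log K+O(1)$, whereas $n\mu\ge(\beta+2\eta)\log K$. By the law of large numbers, $N_r\ge(1-o_P(1))m$ for all these $r$. This proves the first claim.

Suppose $\tau<\tau^*$. The event $R_n>r$ implies $N_r\ge r$. The unaffected streams contribute to $N_r$ a binomial variable with mean at most $\alpha r$. By Chebyshev's inequality, it exceeds $(1+\alpha)r/2$ with probability at most $4/\{(1-\alpha)^2r\}$.

If $\tau\mu<\beta$, take $r=\lceil\eta m\rceil$ for any fixed $\eta>0$. The threshold is $(\beta+o(1))\log K$, and $n^{-1}\max_{i\le n}S_i\to\mu$. The affected streams thus contribute $o_P(m)$, and $\mathbf P_m(R_n>r)\to0$.

Otherwise, $\tau\Lambda(\theta)<\theta-1+\beta$ for some $\theta\ge1$. For fixed $r$, Doob's inequality bounds the mean contribution of the affected streams by $m(r/K)^\theta e^{n\Lambda(\theta)}\to0$. Hence $R_n=O_P(1)$. □

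### A variance lemma

**Lemma 1.** *Let $0<c<K$, $\ell\ge1$ and $u=u_\ell(c)$. Put $D_c(x)=\max\{x/c,(K-x)/(K-c)\}$.*

*(i) For $0<c'<K$, we have $v_\ell(c')\le D_c(c')v_\ell(c)$.*

*(ii) Suppose $m$ streams follow $f_1$ throughout the window and the others follow $f_0$. Then*
$$Y=c+\frac{T_\ell(c)-c}{1-u}$$
*has mean $m$ and variance at most $D_c(m)v_\ell(c)$. Moreover, $Y-m$ is a sum of independent centered terms, each bounded in absolute value by $1+v_\ell(c)/h(c)$.*

*Proof.* Let $\epsilon=c/K$ and $\psi=\psi_c(L_\ell)$. Direct calculation gives
$$E_{f_0}\psi=\epsilon u,\qquad E_{f_1}\psi=1-(1-\epsilon)u.$$
Hence $ET_\ell(c)=m(1-u)+cu$ and $EY=m$. The bound on the terms follows from $0\le\psi\le1$ and $1/(1-u)=1+v_\ell(c)/h(c)$.

Let $Q$ be the mixture of the two laws of a window, with weight $\epsilon$ on $f_1$. For any bounded function $g$ of the window,
$$\mathrm{Cov}_Q(g,\psi)=\epsilon(1-\epsilon)(E_{f_1}g-E_{f_0}g).$$
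In particular, $\mathrm{Var}_Q\psi=\epsilon(1-\epsilon)(1-u)$. If $E_{f_1}g-E_{f_0}g=1$, the Cauchy–Schwarz inequality gives
$$V_c(g):=c\,\mathrm{Var}_{f_1}g+(K-c)\,\mathrm{Var}_{f_0}g=K\,\mathrm{Var}_Qg-h(c)\ge v_\ell(c),$$
with equality at $g_c=\psi/(1-u)$. Since $V_x(g_c)\le D_c(x)V_c(g_c)$, we obtain both (i) and the bound on $\mathrm{Var}\,Y=V_m(g_c)$. □

### Proof of Theorem 3

*Part (a).* Consider a pair $(c,w)$ with $s=c-m>0$. The ratio $f_1(X)/f_0(X)$ is stochastically larger under $f_1$ than under $f_0$, and $\psi_c$ is increasing. The passing probability is therefore largest when the affected streams follow $f_1$ throughout the window.

By Lemma 1, this probability is at most $P(Y-m\ge s)$. Since $D_c(m)\le1+s/h(c)$, the variance and the terms of $Y-m$ are bounded by
$$V=w^2\{1+s/h(c)\},\qquad B=1+w^2/h(c).$$
The inequalities of Chebyshev, Bennett and Bernstein bound the probability by
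$$\frac V{s^2},\qquad\Big(\frac{eV}{Bs}\Big)^{s/B},\qquad\exp\Big\{-\frac{s^2}{2(V+Bs/3)}\Big\},\tag{7}$$
respectively. They remain valid with larger values of $V$ and $B$. We bound $(\hat m_n-m)^+$ by the sum of the overcounts of all passing pairs.

At a fine scale, put $\omega=w^2\le1/120$. Since $h(c)\ge1/3$, we may use $V=\omega(1+3s)$ and $B=3/2$. A pair that overcounts by $r\ge1$ has $s=r-\frac12$. Use the first bound in (7) for $r=1$ and the second for $r\ge2$. The expected contribution of this scale is at most
$$10\omega+\sum_{r\ge2}r(7\omega)^{(2r-1)/3}\le30\omega.$$
The fine scales together contribute at most $\alpha/2$.

At a coarse scale, drop the index $i$ and put
$$b=1+2w^2/h(c),\qquad \varphi(s)=\frac{s^2}{2(w^2+bs)}.$$
The third bound in (7) is at most $e^{-\varphi(s)}$. A pair overcounts only if $s>\Delta=w\sqrt{2\lambda}+2b\lambda$, and then by at most $s$. We have $\varphi(\Delta)\ge\lambda$. Also $b\le3w$, so $\Delta\le8w\lambda$. Since $\varphi(s)/s$ is increasing, for $s>\Delta$,
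$$\varphi(s)\ge\lambda s/\Delta\ge\max\{\lambda,\ s/(8w)\}.$$
The values of $s$ are spaced by $w$. Splitting the sum at $8w\lambda$, we bound the contribution of this scale by
$$(8\lambda+2)\,8w\lambda e^{-\lambda}+\frac1w\int_{8w\lambda}^\infty se^{-s/(8w)}\,ds\le120\,w\lambda^2e^{-\lambda}=\frac{3\alpha}{10\,i^2}.$$
The sum over $i$ is less than $\alpha/2$. This proves (a).

*A bound on the undercount.* Let $1\le m\le K/2$. For $0<c<m$, Lemma 1(i) gives
$$v_d(c)\le v\{1+(m-c)/m\}.\tag{8}$$
If $v_d(c)\le w^2$, then $\ell(c,w)\le d$, so the window contains only post-change times. If also $m/2\le c<m$, Lemma 1(ii) and Chebyshev's inequality give
$$\mathbf P_m\{(c,w)\text{ does not pass}\}\le\frac{2w^2}{(m-c)^2}.\tag{9}$$

Let $0<\eta\le1/2$, and let $w$ be a coarse scale with $(1+\eta)v\le w^2$ and $2w\le\eta m$. Every multiple $c$ of $w$ in $[(1-\eta)m,m)$ has $h(c)\ge m/4\ge w$, so $(c,w)$ is a coarse pair. By (8), it satisfies (9). Let $G$ be the largest such $c$ that passes, with $G=0$ if none does.

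For $2w\le x\le\eta m$, the interval $[m-x,m-x+w)$ contains one of these multiples. Hence $\mathbf P_m(m-G>x)\le8w^2/x^2$. Integrating over $0\le x\le m$ gives
$$\mathbf E_m(m-G)\le6w+\frac{8w^2}{\eta^2m}.$$
Adding the penalty and the rounding error, we get
$$\mathbf E_m(m-\hat m_n)^+\le w\sqrt{2\lambda}+2\lambda+6w+1+(16\lambda+8\eta^{-2})\frac{w^2}m.\tag{10}$$
The definition of $\lambda_i$ gives $\lambda_i\le C_\alpha\log w_i$ for all $i$, and $\lambda_i\sim\log w_i$ as $i\to\infty$.

*Part (c).* Fix $\eta$ and take the smallest coarse scale with $w^2\ge(1+\eta)v$. Since $w_{i+1}/w_i\to1$, we have $w^2\sim(1+\eta)v$ and $2\lambda\sim\log v$. Under (6), inequality (10) eventually applies. Its first term is asymptotic to $\sqrt{(1+\eta)v\log v}$, and the others are $o(\sqrt{v\log v})$. Let $\eta\downarrow0$.

*Part (b).* The undercount never exceeds $m$.

Suppose first that $v\ge\alpha/240$. Take $\eta=1/2$ and the smallest coarse scale with $w^2\ge3v/2$. Then $w^2\le C_\alpha v$ and $\lambda\le C_\alpha\log(e+v)$. If $m\ge4w\sqrt\lambda$, then (10) applies and is at most $C_\alpha w\sqrt\lambda$. Otherwise the undercount is at most $m<4w\sqrt\lambda$. Both cases give $C_\alpha\sqrt{v\log(e+v)}$, which in this range is also at most a constant multiple of $v$.

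If $v<\alpha/240$, choose a fine scale with $2v\le\omega=w^2<4v$. By (8) and (9), for integers $j\le m$ with $j-\frac12\ge m/2$,
$$\mathbf P_m(\hat m_n<j)\le\frac{2\omega}{(m-j+\frac12)^2}.$$
The smallest such $j$ has $m-j+\frac12\ge m/4$. For all smaller $j$, the probability is therefore at most $32\omega/m^2$. Summing over $1\le j\le m$ gives
$$\mathbf E_m(m-\hat m_n)^+\le(\pi^2+32)\omega\le168v.\qquad\square$$

### Proof of Theorem 4

Let $e_j$ be the $j$th elementary symmetric polynomial in $L_{1,d},\dots,L_{K,d}$. On the data up to time $n$, we have $d\mathbf P_j/d\mathbf P_0=e_j/\binom Kj$. Thus
$$\Gamma_j:=\frac{d\mathbf P_j}{d\mathbf P_{j-1}}=\frac{e_j}{e_{j-1}}\cdot\frac j{K-j+1}.$$

We use two classical facts. Newton's inequalities state that $e_j/\binom Kj$ is log-concave in $j$, so $\Gamma_j$ is nonincreasing. By Darroch (1964), if the number of successes in independent trials has an integer mean, then that mean is a mode. Combining Darroch's rule with exponential tilting to bound ratios of coefficients is a known device; see Pitman (1997).

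**Lemma 2.** *If $2\le j\le K/2$, $0<c\le j$ and $T_d(c)\le j-1$, then $\log\Gamma_j\le(j-c)/h(c)$.*

*Proof.* The function $T_d$ increases continuously from 0 to $K$. Choose $c^*\ge c$ with $T_d(c^*)=j-1$. In independent trials with success probabilities $\psi_{c^*}(L_{k,d})$, the probability of $i$ successes is proportional to $e_i\{c^*/(K-c^*)\}^i$. The mean is $j-1$, so Darroch's rule gives
$$e_j/e_{j-1}\le(K-c^*)/c^*\le(K-c)/c.$$
Since $h$ increases on $(0,K/2]$,
$$\log\Gamma_j\le\log\frac j{K-j}-\log\frac c{K-c}=\int_c^j\frac{dx}{h(x)}\le\frac{j-c}{h(c)}.\qquad\square$$

*Part (a).* Fix $\gamma,\eta\in(0,1)$ and let $t=\lfloor\gamma\sqrt{v\log v}\rfloor$. Write $h=h(m)\in[m/2,m]$ and $u=u_d(m)=v/(h+v)$. We bound $d\mathbf P_m/d\mathbf P_{m-t}$ one factor at a time.

**Step 1: one factor.** Let $s\le t$ be an integer with $s/t$ bounded away from zero, and put $j=m-s$. We claim that
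$$\mathbf P_m\{\log\Gamma_{m-s}\le(1+3\eta)s/v\}\to1.\tag{11}$$
Under (6), we have $s\to\infty$, $s=o(m)$, $s=o(v)$ and $sh/v\to\infty$. Therefore
$$\frac su=s+\frac{sh}v=o(m),\qquad s(1-u)=\frac{sh}{h+v}\to\infty.\tag{12}$$

Consider $c$ with $0\le m-c\le4s/u$. Lemma 1(i), used in both directions, shows that $v_d(c)\sim v$ uniformly in this range. Also $h(c)\sim h$. By (5), $u_d(c)\sim u$ and $1-u_d(c)\sim1-u$, again uniformly. By continuity, this range eventually contains a point $c$ with
$$(m-c)\,u_d(c)=s+\eta s(1-u).$$
For this $c$, Lemma 1(ii) gives
$$\mathbf E_mT_d(c)=j-\eta s(1-u),\qquad \mathrm{Var}\,T_d(c)\le(1+o(1))(1-u)^2v.$$
By (12), $s/\sqrt v\to\infty$ and Chebyshev's inequality, $T_d(c)\le j-1$ with probability tending to one. Moreover,
$$0\le j-c=(m-c)\{1-u_d(c)\}+\eta s(1-u)\le(1+2\eta+o(1))\,\frac{s(1-u)}u.$$
Since $(1-u)/u=h/v$, Lemma 2 proves (11).

**Step 2: the product.** Fix a positive integer $I$ and apply (11) at $s=\lceil it/I\rceil$ for $i=1,\dots,I$. Because $\Gamma_{m-s}$ is nondecreasing in $s$, with $\mathbf P_m$-probability tending to one,
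$$\log\frac{d\mathbf P_m}{d\mathbf P_{m-t}}=\sum_{s=0}^{t-1}\log\Gamma_{m-s}\le(1+3\eta)\Big(1+\frac2I+o(1)\Big)\frac{t^2}{2v}.$$
Choose $\eta$ and $I$ so that $(1+3\eta)(1+2/I)\gamma<1$. Then $d\mathbf P_m/d\mathbf P_{m-t}\le v^{\gamma/2}$ with $\mathbf P_m$-probability tending to one.

**Step 3: change of measure.** Let $\tilde m$ be honest, and let $A=\{\tilde m\ge m-\gamma t\}$. By (4) and Markov's inequality, $\mathbf P_{m-t}(A)\le\alpha/\{(1-\gamma)t\}$. Hence, uniformly over honest counts,
$$\mathbf P_m(A)\le o(1)+\frac{\alpha v^{\gamma/2}}{(1-\gamma)t}\to0.$$
It follows that $U^*\ge(\gamma^2-o(1))\sqrt{v\log v}$. Let $\gamma\uparrow1$. The stated equivalences then follow from Theorem 3(a) and (c).

*Part (b).* Put $\Psi=\min\{m,\sqrt{v\log v}\}$. If the claim fails, there is a sequence of problems with $\min\{m,v\}\to\infty$ and $(1+U^*)/\Psi\to0$. Define $v'>1$ by
$$v'\log v'=\Psi(1+U^*).$$
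Then $v'\to\infty$, $v'\log v'=o(m^2)$, and eventually $v'\le v$.

Give the statistician one more independent observation from each stream. It is $\mathcal N(\zeta,1)$ in affected streams and $\mathcal N(0,1)$ in the others. This cannot increase $U^*$. By dominated convergence, the variance (5) of the enlarged experiment at $c=m$ is continuous in $\zeta$. It equals $v$ at $\zeta=0$ and tends to 0 as $\zeta\to\infty$. Choose $\zeta$ so that it equals $v'$.

Now apply part (a), treating each enlarged post-change block as one observation and the earlier data as randomization. It gives $U^*\ge(1-o(1))\sqrt{\Psi(1+U^*)}$. This contradicts $(1+U^*)/\Psi\to0$.

*Part (c).* We split off a common mixture component, as is done in analyses of shuffling (Feldman et al., 2021). Let $g_0,g_1$ be the densities of a block of $d$ observations, and put $a=\min\{v,\frac12\}/2\le\frac14$. With $h$ and $u$ as in part (a), and $h\ge1/2$,
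$$\int\min\{mg_1,(K-m)g_0\}\ge\int\frac{m(K-m)g_0g_1}{mg_1+(K-m)g_0}=hu=\frac{hv}{h+v}\ge a.$$
So some density $g$ is a component of $g_1$ with weight $a/m$ and of $g_0$ with weight $a/(K-m)$. Call the remaining components $g_1'$ and $g_0'$.

Under $\mathbf P_m$, consider the event that exactly one affected stream and no unaffected stream is drawn from $g$. Under $\mathbf P_{m-1}$, consider the event that exactly one unaffected stream and no affected stream is drawn from $g$. Each has probability at least $a(1-2a)\ge a/2$.

Given either event, the blocks are a uniformly random arrangement of one draw from $g$, $m-1$ draws from $g_1'$ and $K-m$ draws from $g_0'$. The two conditional laws of the data coincide. The two error probabilities therefore sum to at least $a/2\ge\min\{v,1\}/8$. □
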